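\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\x}{{\bm x}}
\newcommand{\V}{{\cal V}}
\newcommand{\E}{{\cal E}}
\newcommand{\B}{{\cal B}}
\newcommand{\C}{{\cal C}}
\newcommand{\D}{{\cal D}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Exact Fractional Inference via a Single Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function, $Z$, of an Ising model can be approximated by minimizing a fractional free energy, which ranges from the Tree Re-Weighted (TRW) form at $\lambda=0$ to the Belief Propagation (BP) form at $\lambda=1$. Behjoo and Chertkov showed that the resulting estimate, $Z^{(\lambda)}$, obeys $Z=Z^{(\lambda)}\tilde Z^{(\lambda)}$, where $\tilde Z^{(\lambda)}$ is an explicit average over independent spins. We prove this theorem by differentiating the free energy once, along the segment that joins the beliefs to a single spin configuration. The resulting formula shows that no belief vanishes at a minimum. Set equal to zero, it is the theorem, one configuration at a time. The proof needs no Lagrange multipliers, no messages and no evaluation of the free energy at a fixed point. It applies to every local minimum and to every positive stationary point.
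\end{abstract}

\section{Introduction}

Variational methods for Graphical Models (GM) replace the sum that defines the partition function, $Z$, by an optimization over node and edge beliefs. The best known examples are Belief Propagation (BP) \citep{yfw} and its Tree Re-Weighted (TRW) version \citep{wjw05}. Both belong to the fractional family of \citet{wh}.

In this manuscript we revisit the exact formula for the error of these methods. \citet{bc} join TRW to BP by a parameter $\lambda\in[0,1]$. Their main result, Theorem 4.1 of that paper, expresses the ratio of $Z$ to its fractional estimate through the optimal beliefs alone. Our purpose is to give a simpler proof of it.

\subsection{Relation to Prior Work}

The argument is related to three lines of work.
\begin{itemize}
\item \emph{Re-parametrization.} That the Gibbs distribution is proportional to a product of powers of fixed-point beliefs is due to \citet{wjw03,wjw05}. For BP, the exact correction to $Z$ is the loop series of \citet{cc}, which \citet{sww} derived from re-parametrization. The most compact account known to us is Lemmas 7, 9 and 10 of \citet{mori}, for interior stationary points. That account and Appendices A and C of \citet{bc} follow the same plan: form a Lagrangian, solve its stationarity equations in terms of messages, express the free energy through the normalization constants of the beliefs, and cancel the messages in the product.

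\item \emph{Positivity of the beliefs.} To apply this plan to a minimizer, one must first show that it is not on the boundary. For BP this is a separate result of \citet{yfw}; see \citet{watanabe} for a recent treatment. In \citet{bc} it is left implicit. The underlying idea, that entropy has infinite slope at zero, is standard, and we use it too.

\item \emph{Directional derivatives.} \citet{werner} phrases stationarity of the Bethe free energy in terms of directional derivatives. Moving the beliefs towards a single configuration is the step of the Frank--Wolfe algorithm, applied to TRW in \citet{kls} and in earlier work cited there. In statistics, the same perturbation defines the influence function \citep{hampel}. We borrow this direction, but we have not seen it used to derive the exact correction.
\end{itemize}

\subsection{Contribution of This Manuscript}

We replace the four steps of the Lagrangian plan, and the separate boundary analysis, by one calculation.
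\begin{itemize}
\item Section \ref{sec:properties} computes the derivative towards a configuration (Lemma \ref{lem:derivative}) and reads positivity off it (Lemma \ref{lem:positive}).

\item Section \ref{sec:exact} sets the derivative to zero and sums over configurations (Theorem \ref{th:exact}). The free energy itself appears in the derivative, so no constant of proportionality remains to be identified. The two lemmas and this step are the entire proof, and they invoke no outside result.

\item Two restrictions of the original derivation disappear. It assumes that the stationary point is unique, and it defines messages by dividing by a number ($c_a$ below) that is zero at every leaf of the graph.
\end{itemize}
Definitions are collected in Section \ref{sec:prelim}. Section \ref{sec:lambda} and the appendices contain complements that the proof does not use.

\section{Technical Preliminaries}\label{sec:prelim}

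\subsection{The Ising Model}

Let $(\V,\E)$ be a finite simple graph with spins $\x=(x_a\,|\,a\in\V)\in\{\pm1\}^{\V}$. We write $b\sim a$ when $\{a,b\}\in\E$. The index $r$ runs over all nodes and edges, and $x_r$ stands for $x_a$ or $(x_a,x_b)$, respectively. The energy and the partition function are
\[
E(\x)=\sum_r E_r(x_r),\qquad Z=\sum_{\x}e^{-E(\x)},
\]
where the $E_r$ are arbitrary real functions. The usual Ising form is $E_{ab}=-J_{ab}x_ax_b$ and $E_a=-h_ax_a$. \citet{bc} absorb the fields into the edge terms, so that $E_a=0$.

\subsection{The Fractional Variational Problem}

Let $\D$ be the set of families $\B=(\B_r)$ of probability distributions, one for each node and each edge, such that the marginals of $\B_{ab}$ are $\B_a$ and $\B_b$. This set is compact and convex. We call $\B$ \emph{positive} if all its entries are positive.

Let $\rho_{ab}$ be the probability that $\{a,b\}$ belongs to a spanning tree drawn from a fixed distribution. For $\lambda\in[0,1]$, give the edges and nodes the weights
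\begin{equation}\label{eq:c}
c_{ab}=\rho^{(\lambda)}_{ab}=\rho_{ab}+\lambda(1-\rho_{ab})>0,\qquad c_a=1-\sum_{b\sim a}c_{ab}.
\end{equation}
The inequality is automatic for $\lambda>0$. At $\lambda=0$ it is the usual TRW requirement, which is also needed in \citet{bc}, whose formulas divide by $\rho^{(\lambda)}_{ab}$. The fractional free energy and the product of beliefs are
\begin{equation}\label{eq:F}
F(\B)=\sum_r\sum_{y}\B_r(y)\bigl(E_r(y)+c_r\log\B_r(y)\bigr),\qquad
W(\x;\B)=\prod_r\B_r(x_r)^{c_r},
\end{equation}
where $y$ runs over the states of $r$ and $0\log0=0$. The function $F$ is continuous on $\D$, so it attains its minimum. The fractional estimate of $Z$ is
\[
Z^{(\lambda)}=\exp\bigl(-\bar F^{(\lambda)}\bigr),\qquad \bar F^{(\lambda)}=\min_{\B\in\D}F(\B).
\]

A positive $\B\in\D$ is \emph{stationary} if the derivative of $F$ at $\B$ vanishes in every direction $\C-\B$ with $\C\in\D$. A positive local minimum is stationary, because $\B+t(\C-\B)$ lies in $\D$ for small $t$ of either sign.

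\section{Two Properties of the Fractional Free Energy}\label{sec:properties}

Fix $\B\in\D$ and a configuration $\x$. Let $\delta\in\D$ be the family in which $\delta_r$ is the point mass at $x_r$, and put
\[
\B^t=(1-t)\B+t\,\delta .
\]

\begin{lemma}{[Derivative towards a Configuration]}\label{lem:derivative}
For $0<t<1$, and also for $t=0$ if $\B$ is positive,
\begin{equation}\label{eq:key}
(1-t)\,\frac{d}{dt}F(\B^t)=E(\x)+\log W(\x;\B^t)-F(\B^t).
\end{equation}
\end{lemma}

\begin{proof}
For these $t$, each entry of $\B^t$ is either positive or identically zero, and we omit the latter. Since $(1-t)\,d\B^t/dt=\delta-\B^t$, the left-hand side equals
\[
\sum_r\sum_y\bigl(\delta_r(y)-\B^t_r(y)\bigr)\bigl(E_r(y)+c_r\log\B^t_r(y)+c_r\bigr).
\]
The last $c_r$ drops out, because $\delta_r$ and $\B^t_r$ both sum to one. By Eq.~(\ref{eq:F}), the terms with $\delta_r$ then give $E(\x)+\log W(\x;\B^t)$, and the others give $-F(\B^t)$.
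\end{proof}

\begin{lemma}{[Positivity]}\label{lem:positive}
Every local minimum $\B$ of $F$ on $\D$ is positive.
\end{lemma}

\begin{proof}
Suppose that $\B$ has a zero entry. We choose $\x$ so that $m=\sum_{r:\,\B_r(x_r)=0}c_r$ is positive.
\begin{itemize}
\item If no node belief has a zero, take any $\x$ that selects a zero of an edge belief. Only edges contribute to $m$, so $m>0$.
\item Otherwise, take $\x$ with $\B_a(x_a)=0$ at exactly one node $a$. All edges at $a$ contribute to $m$ and no other node does, so $m\ge c_a+\sum_{b\sim a}c_{ab}=1$.
\end{itemize}
The factors of $W(\x;\B^t)$ with $\B_r(x_r)=0$ multiply to $t^m$, and the other factors have finite positive limits as $t\downarrow0$. Hence $W(\x;\B^t)\to0$, and Eq.~(\ref{eq:key}) gives $dF(\B^t)/dt\to-\infty$. As $F$ is continuous, $F(\B^t)<F(\B)$ for all small $t>0$, a contradiction.
\end{proof}

\section{Exact Inference from the Fractional Beliefs}\label{sec:exact}

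\begin{theorem}{[Exact Correction; \citealp{bc}]}\label{th:exact}
Let $\lambda\in[0,1]$, and let $\B$ be any minimizer of $F$ on $\D$. Then $\B$ is positive and $Z=Z^{(\lambda)}\tilde Z^{(\lambda)}$, where, with $p_0(\x)=\prod_a\B_a(x_a)$,
\begin{equation}\label{eq:tildeZ}
\tilde Z^{(\lambda)}
=\sum_{\x}\frac{\prod_{\{a,b\}\in\E}\B_{ab}(x_a,x_b)^{\rho^{(\lambda)}_{ab}}}
{\prod_{a\in\V}\B_a(x_a)^{\sum_{b\sim a}\rho^{(\lambda)}_{ab}-1}}
=\mathbb{E}_{\x\sim p_0}\left[\frac{\prod_{\{a,b\}\in\E}\B_{ab}(x_a,x_b)^{\rho^{(\lambda)}_{ab}}}
{\prod_{a\in\V}\B_a(x_a)^{\sum_{b\sim a}\rho^{(\lambda)}_{ab}}}\right].
\end{equation}
The same holds at every local minimum and every positive stationary point $\B$, with $e^{-F(\B)}$ in place of $Z^{(\lambda)}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:positive}, in all these cases $\B$ is positive and stationary. The left-hand side of Eq.~(\ref{eq:key}) therefore vanishes at $t=0$, which says that
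\begin{equation}\label{eq:pointwise}
\forall\x:\qquad e^{-E(\x)}=e^{-F(\B)}\,W(\x;\B).
\end{equation}
Sum over $\x$. The two expressions in Eq.~(\ref{eq:tildeZ}) are $\sum_{\x}W$ and $\sum_{\x}p_0\cdot(W/p_0)$.
\end{proof}

\begin{remark}
The only facts used about the weights are $c_{ab}>0$ and $c_a+\sum_{b\sim a}c_{ab}=1$. We never used that a spin has two values or that an edge has two ends. The same proof thus covers arbitrary finite alphabets and finite interactions of any order, each carrying any positive weight.
\end{remark}

\begin{remark}
The requirement $c_{ab}>0$ cannot be dropped. Take a triangle with $c_{12}=c_{23}=1$, $c_{13}=0$ and $E(\x)=-Jx_1x_3$, where $J>0$. The minimizer has uniform $\B_{12}$ and $\B_{23}$, while $\B_{13}$ is supported on $x_1=x_3$. Then $Z^{(0)}=8e^{J}$ and, with $0^0=1$, $\tilde Z^{(0)}=1$. However, $Z=8\cosh J$.
\end{remark}

\subsection{The Exact Value of $\lambda$}\label{sec:lambda}

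\citet{bc} use the theorem to search for a value $\lambda_*$ at which the correction equals one. Their Lemma 3.3 provides such a value for attractive models, assuming that the minimizer is differentiable in $\lambda$. It rests on two published bounds: $Z\le Z^{(0)}$ for every model and every distribution over spanning trees \citep{wjw05}, and $Z^{(1)}\le Z$ for arbitrary fields when all $J_{ab}\ge0$ \citep{ruozzi}. We take the same two bounds as given. Differentiability is not needed, and Eq.~(\ref{eq:pointwise}) decides when $\lambda_*$ is unique.

\begin{corollary}{[Existence and Uniqueness of $\lambda_*$]}\label{cor:lambda}
For an Ising model, $\bar F^{(\lambda)}$ is continuous and concave on $[0,1]$. It is strictly increasing if some edge has $(1-\rho_{ab})J_{ab}\ne0$, and it is constant otherwise. If all $J_{ab}\ge0$, then $Z^{(\lambda_*)}=Z$ for some $\lambda_*\in[0,1]$, and $\lambda_*$ is unique exactly in the first case.
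\end{corollary}

\begin{proof}
Given in Appendix \ref{app:lambda}.
\end{proof}

\section{Conclusions and Path Forward}

The exact fractional correction is the first-order optimality condition of the free energy, written in the directions of the spin configurations. Each direction yields one Gibbs weight, with its normalization included, and the same directions keep a minimum away from the boundary.

Two extensions would require more work:
\begin{itemize}
\item Models with hard constraints, where the configuration chosen in Lemma \ref{lem:positive} may be forbidden.
\item Free energies built on larger overlapping regions. Lemma \ref{lem:derivative} holds for arbitrary real weights, but positivity needs a new argument when regions other than nodes have negative weight.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Behjoo and Chertkov(2024)]{bc}
H.~Behjoo and M.~Chertkov. Exact fractional inference via re-parametrization \& interpolation between tree-re-weighted- and belief propagation- algorithms. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2301.10369.

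\bibitem[Chertkov and Chernyak(2006)]{cc}
M.~Chertkov and V.~Y. Chernyak. Loop series for discrete statistical models on graphs. \emph{Journal of Statistical Mechanics}, P06009, 2006.

\bibitem[Hampel(1974)]{hampel}
F.~R. Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393, 1974.

\bibitem[Krishnan et~al.(2015)]{kls}
R.~G. Krishnan, S.~Lacoste-Julien, and D.~Sontag. Barrier Frank--Wolfe for marginal inference. In \emph{NIPS}, 2015. arXiv:1511.02124.

\bibitem[Loh and Wibisono(2014)]{lw}
P.-L. Loh and A.~Wibisono. Concavity of reweighted Kikuchi approximation. In \emph{NIPS}, 2014. arXiv:1410.7098.

\bibitem[Mori(2013)]{mori}
R.~Mori. Loop calculus for non-binary alphabets using concepts from information geometry. arXiv:1309.6550, 2013.

\bibitem[Ruozzi(2012)]{ruozzi}
N.~Ruozzi. The Bethe partition function of log-supermodular graphical models. In \emph{NIPS}, 2012.

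\bibitem[Sudderth et~al.(2007)]{sww}
E.~B. Sudderth, M.~J. Wainwright, and A.~S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In \emph{NIPS}, 2007.

\bibitem[Wainwright et~al.(2003)]{wjw03}
M.~J. Wainwright, T.~S. Jaakkola, and A.~S. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. \emph{IEEE Transactions on Information Theory}, 49:1120--1146, 2003.

\bibitem[Wainwright et~al.(2005)]{wjw05}
M.~J. Wainwright, T.~S. Jaakkola, and A.~S. Willsky. A new class of upper bounds on the log partition function. \emph{IEEE Transactions on Information Theory}, 51:2313--2335, 2005.

\bibitem[Watanabe(2026)]{watanabe}
Y.~Watanabe. The geometry of exact recovery in belief propagation. arXiv:2612.35983, 2026.

\bibitem[Weller(2015)]{weller}
A.~Weller. Bethe and related pairwise entropy approximations. In \emph{UAI}, pp.~942--951, 2015.

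\bibitem[Werner(2010)]{werner}
T.~Werner. Primal view on belief propagation. In \emph{UAI}, 2010. arXiv:1203.3526.

\bibitem[Wiegerinck and Heskes(2002)]{wh}
W.~Wiegerinck and T.~Heskes. Fractional belief propagation. In \emph{NIPS}, 2002.

\bibitem[Yedidia et~al.(2005)]{yfw}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Transactions on Information Theory}, 51:2282--2312, 2005.

\end{thebibliography}

\appendix

\section{Fixed Points of Message Passing}\label{app:messages}

We check that Theorem \ref{th:exact} also applies to every fixed point of the algorithm of \citet{bc}, with the estimate of $Z$ that the algorithm reports. In their setting $E_a=0$, and positive messages $\mu_{b\to a}$ define the beliefs
\[
\B_a(x_a)=\frac1{z_a}\prod_{b\sim a}\mu_{b\to a}(x_a),\qquad
\B_{ab}(x_a,x_b)=\frac1{z_{ab}}\left(\frac{e^{-E_{ab}(x_a,x_b)}}{\mu_{b\to a}(x_a)^{c_a}\,\mu_{a\to b}(x_b)^{c_b}}\right)^{1/c_{ab}},
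\]
where the $z_r$ are normalization constants. The fixed-point equations say that $\B\in\D$, and the reported estimate is $\prod_r z_r^{c_r}$.

For any $\C\in\D$ we have
\[
L(\C):=\sum_r\sum_y\C_r(y)\bigl(E_r(y)+c_r\log\B_r(y)\bigr)=-\sum_r c_r\log z_r,
\]
because each $c_a\log\mu_{b\to a}$ is averaged once under $\C_a$ and once, with the opposite sign, under $\C_{ab}$. The derivative of $F$ at $\B$ in the direction $\C-\B$ is $L(\C)-L(\B)=0$, so $\B$ is stationary. Moreover, $e^{-F(\B)}=e^{-L(\B)}=\prod_r z_r^{c_r}$.

\section{Proof of Corollary \ref{cor:lambda}}\label{app:lambda}

Write $F^{(\lambda)}$ for $F$. Eqs.~(\ref{eq:c},\ref{eq:F}) give
\[
F^{(\lambda)}(\B)=F^{(0)}(\B)+\lambda K(\B),\qquad K(\B)=\sum_{\{a,b\}\in\E}(1-\rho_{ab})I_{ab}(\B),
\]
where $I_{ab}\in[0,\log2]$ is the mutual information of $\B_{ab}$. This is the familiar reason for monotonicity in the edge weights \citep{lw,weller}. As a minimum of affine functions, $\bar F^{(\lambda)}$ is concave. If $\B$ and $\B'$ are minimizers at $\lambda<\lambda'$, then using each as a trial point for the other problem gives
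\begin{equation}\label{eq:sandwich}
K(\B')\le\frac{\bar F^{(\lambda')}-\bar F^{(\lambda)}}{\lambda'-\lambda}\le K(\B).
\end{equation}
Since $K$ is bounded, $\bar F^{(\lambda)}$ is continuous.

Now take the logarithm of Eq.~(\ref{eq:pointwise}), multiply it by $x_ax_b$, and average uniformly over $\x$. Only the terms of the edge $\{a,b\}$ survive, so at every minimizer
\[
J_{ab}=\frac{c_{ab}}4\log\frac{\B_{ab}(+,+)\,\B_{ab}(-,-)}{\B_{ab}(+,-)\,\B_{ab}(-,+)}.
\]
Thus $\B_{ab}$ is a product distribution, that is $I_{ab}=0$, exactly when $J_{ab}=0$. Consequently, $K>0$ at all minimizers if some edge has $(1-\rho_{ab})J_{ab}\neq0$, and $K=0$ at all minimizers otherwise. By Eq.~(\ref{eq:sandwich}), $\bar F^{(\lambda)}$ is strictly increasing in the first case and constant in the second. The claims about $\lambda_*$ now follow from $Z^{(1)}\le Z\le Z^{(0)}$ and the intermediate value theorem. \qed

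\end{document}
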